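# Order-Optimal Separable Group Penalties for the Oracle Property under Sparse Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Breheny and Ma (2012) gave signal conditions under which the 2-norm group MCP equals the oracle least squares estimator. We determine, up to numerical constants and for each fixed design, how far such conditions can be weakened by changing the penalty. The errors are Gaussian, and the allowed failure probability is at most $\min(1/J,e^{-4})$, where $J$ is the number of groups. We consider all nonrandom penalties that are additive over groups and that, even when doubled, keep the criterion convex on sparse subspaces. In this class the smallest possible order of signal is attained by the MCP of a suitable norm. If convexity is required on the whole space, quadratic norms suffice and can be found by semidefinite programming. For groups of common size $d$, we find the order of the largest possible loss from the customary groupwise standardization. This loss can reach $\sqrt{d/\log d}$. We also construct high-dimensional designs on which every quadratic norm suffers such a loss, while the 1-norm group MCP is of optimal order.

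## 1. Introduction

Suppose that a response vector in $\mathbb R^n$ follows the model

$$y=\sum_{j=1}^J X_j\beta_j^o+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$

where the fixed matrix $X_j$ holds the $d_j$ predictors of group $j$. We choose coordinates within groups so that $X_j'X_j/n=I_{d_j}$. Most group selection methods minimize a criterion

$$Q(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\sum_{j=1}^J\rho_j(\beta_j). \tag{1.1}$$

In the group LASSO of Yuan and Lin (2006) and its concave versions, $\rho_j$ is a function of $\|\beta_j\|_{R_j}=(\beta_j'R_j\beta_j)^{1/2}$.

Huang, Breheny and Ma (2012), hereafter HBM, asked how the matrices $R_j$ and the concavity of the penalty should be chosen. They recommended the Gram matrix of the group, which is $R_j=I$ in our coordinates. Simon and Tibshirani (2012) and Breheny and Huang (2015) also support this standardization. With it, HBM proved an oracle property for the minimax concave penalty (MCP). Their Theorem 4.1 makes $Q$ convex, and their Theorem 4.2 makes it convex on sparse subspaces.

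Several authors have studied the design of penalties under convexity constraints. Zhang (2010) introduced sparse convexity. He showed that the MCP has the least maximum concavity among scalar penalties with a given threshold and a given region of unbiasedness. Selesnick and Bayram (2014) and Dong, Chen and Linderoth (2015) chose coordinatewise concavities by semidefinite programming. Liu, Molstad and Chi (2023) obtained error bounds for a nonseparable group penalty that preserves convexity. Zhang and Zhang (2012) and Loh and Wainwright (2017) gave sufficient conditions for oracle properties of global and local solutions.

The known lower bounds address different questions. Lounici et al. (2011) gave minimax bounds for group sparse estimation, and Butucea et al. (2023) did so for group selection in a sequence model. Zhang, Wainwright and Jordan (2017) constructed a design on which a broad class of coordinatewise penalties has local solutions that predict poorly. To our knowledge, no earlier result identifies the best group penalty for a given design.

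We solve this problem up to constants, for the oracle property and under the convexity requirement of Section 2. Our lower bound assumes no symmetry, monotonicity or parametric form for the $\rho_j$. Section 3 gives this bound and a matching upper bound. Section 4 compares standardized, quadratic and general norms, and Section 5 gives two applications. Proofs are in the Appendix.

## 2. Penalties and Norms

### 2.1 Sparse Convexity and the Oracle Property

We measure $y$ and $\beta$ in units of $\sigma/\sqrt n$, so that $\sigma^2/n=1$. Write $\|\cdot\|$ for the Euclidean norm and $\Sigma=X'X/n$. Fix a rank $d^*\in\{1,\dots,J\}$, and call a vector *sparse* if it has at most $d^*$ nonzero groups. Let $c_*$ and $c^*$ be the minimum and maximum of $v'\Sigma v$ over sparse unit vectors. We assume the sparse Riesz condition $c_*>0$. The case $d^*=J$ is the setting of HBM's Theorem 4.1.

A *penalty* is any collection of functions $\rho_j:\mathbb R^{d_j}\to\mathbb R$ with $\rho_j(0)=0$. It may depend on the design but not on $y$. It is *quadratic* if each $\rho_j$ is a function of some norm $\|\cdot\|_{R_j}$, and *spherical* if each $\rho_j$ is a function of $\|\cdot\|$. Spherical penalties cover all shapes, weights and concavities under groupwise standardization.

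A penalty is *sparse convex* if $Q$ is convex on every subspace spanned by $d^*$ groups. It has a *margin* if the doubled penalty is also sparse convex. HBM's Theorem 4.2 takes the MCP parameter $\gamma$ larger than $2/c_*$, so its penalty has a margin.

A point is *stationary* if $Q$ cannot be decreased by changing one group. These are the fixed points of group coordinate descent. Under sparse convexity $f_j=\rho_j+\|\cdot\|^2/2$ is convex, and every local minimizer is stationary. With $\partial\rho_j(u)=\partial f_j(u)-u$, stationarity reads

$$X_j'(y-X\beta)/n\in\partial\rho_j(\beta_j),\qquad 1\le j\le J. \tag{2.1}$$

Let $S=\{j:\beta_j^o\ne0\}$ and $\beta_*^o=\min_{j\in S}\|\beta_j^o\|/\sqrt{d_j}$, with $\beta^o_*=\infty$ for empty $S$. The oracle estimator $\hat\beta^o$ is the least squares fit on the groups in $S$. Throughout,

$$0<\alpha\le\min(1/J,e^{-4}),\qquad L=\log(1/\alpha).$$

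**Definition 2.1.** A penalty has the *oracle property at level* $b>0$ if, for every sparse $\beta^o$ with $\beta_*^o\ge b$, the point $\hat\beta^o$ is stationary with probability at least $1-\alpha$.

This requirement is weak, so a lower bound for it applies to local as well as global solutions. Our upper bounds also give uniqueness.

### 2.2 A Functional of the Design

For a norm $N$ on $\mathbb R^d$, let $N^*$ be its dual and let $g\sim\mathcal N(0,I_d)$. Define

$$r(N)=\max_{N(v)\le1}\|v\|,\qquad w(N)=\{\mathrm EN^*(g)^2\}^{1/2},\qquad \omega(N)=r(N)\{w(N)^2+Lr(N)^2\}^{1/2}.$$

Thus $r$ is the radius of the unit ball of $N$, and $w$ is its root mean square Gaussian width. For $N=\|\cdot\|_R$ we have $r^2=1/\lambda_{\min}(R)$ and $w^2=\operatorname{tr}R^{-1}$.

A family of norms $\mathbf N=(N_1,\dots,N_J)$ is *admissible* if

$$\sum_jN_j(v_j)^2\le v'\Sigma v\quad\text{for all sparse }v. \tag{2.2}$$

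One example is $N_j=\sqrt{c_*}\|\cdot\|$. Put

$$\Gamma(\mathbf N)=\max_j\frac{\omega(N_j)}{\sqrt{d_j}},\qquad \Gamma=\inf\{\Gamma(\mathbf N):\mathbf N\text{ admissible}\}.$$

Let $\Gamma_{\rm q}$ and $\Gamma_{\rm s}$ be the same infimum over quadratic norms and over multiples of the Euclidean norm, respectively. Then $\Gamma\le\Gamma_{\rm q}\le\Gamma_{\rm s}$. We abbreviate

$$r_j=r(N_j),\qquad w_j=w(N_j),\qquad \tau_j=w_j+2r_j\sqrt L.$$

## 3. The Signal Threshold for the Oracle Property

We begin with the lower bound. Group sizes are arbitrary in this section.

**Theorem 3.1.** *If a sparse convex penalty has the oracle property at level $b$, then*

$$\max(b,c_*^{-1/2})\ge\Gamma/81.$$

*If it also has a margin, then $b\ge\Gamma/162$. Both bounds hold with $\Gamma_{\rm q}$ in place of $\Gamma$ for quadratic penalties, and with $\Gamma_{\rm s}$ for spherical penalties.*

The proof builds an admissible family of norms from the penalty. A penalty must be steep at the origin to exclude noise. It must also be flat at most large points to leave signals unbiased. Flatness bounds its height in terms of its least concave direction, and this height then forces concavity in every direction where the penalty starts steeply.

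For the converse, let $\rho(t;\lambda,\gamma)=\int_0^t(\lambda-x/\gamma)_+\,dx$ be the MCP, and consider

$$\rho_j(\beta_j)=\rho(N_j(\beta_j);\lambda_j,2). \tag{3.1}$$

**Theorem 3.2.** *Let $\mathbf N$ be admissible and $\lambda_j=\tau_j$. Then (3.1) is sparse convex with a margin and has the oracle property at level $7\Gamma(\mathbf N)$. Whenever $\hat\beta^o$ is stationary, it is the only stationary point whose nonzero groups, together with $S$, number at most $d^*$. If $d^*=J$, it is then the unique minimizer of $Q$.*

The two theorems determine the threshold.

**Corollary 3.1.** *Let $b^*$ be the infimum of the levels at which some sparse convex penalty with a margin has the oracle property. For every design with $c_*>0$,*

$$\Gamma/162\le b^*\le7\Gamma.$$

*The same holds within the quadratic and spherical classes, with $\Gamma_{\rm q}$ and $\Gamma_{\rm s}$.*

When $d^*<J$, a global minimizer could lie outside the sparse subspaces. A rank condition rules this out.

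**Theorem 3.3.** *Let $\mathbf N$ be admissible and take $\lambda_j=30\tau_j$ in (3.1). Suppose that $\beta_*^o\ge137\,\Gamma(\mathbf N)$ and*

$$d^*\ge18c^*\Big(4+\sum_{j\in S}\tau_j^2/L\Big). \tag{3.2}$$

*Then $\hat\beta^o$ is the unique global minimizer of $Q$ with probability at least $1-2\alpha$.*

To compare (3.2) with HBM's condition, replace $N_j^2$ by $(N_j^2+c_*\|\cdot\|^2)/2$. This preserves admissibility, at most doubles $\Gamma(\mathbf N)$, and gives $\tau_j^2\le10(d_j+L)/c_*$. For nonempty $S$, (3.2) then follows from

$$d^*\ge300(c^*/c_*)|S|\max_{j\in S}d_j.$$

Up to a numerical factor, this is the rank condition of HBM's Theorem 4.2.

## 4. The Choice of Norm

### 4.1 Groupwise Standardization

**Theorem 4.1.** *Suppose that all groups have size $d$. Then*

$$\Gamma_{\rm s}=\frac1{c_*}\sqrt{1+\frac Ld},\qquad \Gamma\ge\frac{\Gamma_{\rm s}}G,\qquad\text{where } G=\sqrt{\frac{d+L}{c_*d+L}}.$$

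At failure probability $\alpha$, HBM's Theorem 4.1 with $\gamma=2/c_*$ asks for a signal of order $\Gamma_{\rm s}$. Among spherical penalties with a margin, their result is therefore of optimal order on every full rank design with equal group sizes. Changing the shape, weights or concavity gains at most a constant.

Leaving the spherical class gains at most a factor of order $G$. We show below that this gain can be attained. If $c_*\le1/d$ and $L$ is of order $\log d$, then $G$ is of order $\sqrt{d/\log d}$.

### 4.2 Convex Criteria

**Theorem 4.2.** *If $d^*=J$, then $\Gamma_{\rm q}\le2\Gamma$, for any group sizes.*

Thus, among penalties that keep the whole criterion convex with a margin, a 2-norm group MCP is within a constant of the best, provided the $R_j$ are well chosen. By definition, $\Gamma_{\rm q}$ is the infimum of the $b$ for which there are $R_j$ and $t_j>0$ with

$$\operatorname{diag}(R_1,\dots,R_J)\preceq\Sigma,\qquad R_j\succeq t_jI,\qquad \operatorname{tr}R_j^{-1}+L/t_j\le b^2d_jt_j. \tag{4.1}$$

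For fixed $b$, Schur complements turn (4.1) into a semidefinite feasibility problem. Bisection on $b$ then yields the matrices, and Theorem 3.2 supplies the weights and the concavity. Unlike the Gram matrices, these $R_j$ depend on the correlations between groups. Related programs are used to construct knockoffs (Dai and Barber, 2016; Spector and Janson, 2022).

### 4.3 High-Dimensional Designs

Theorem 4.2 fails for $d^*<J$, by as much as Theorem 4.1 allows.

**Theorem 4.3.** *There is a numerical constant $C$ with the following property. Let $d\ge1$, $m\ge2$, $J\ge dm$ and $0<c\le1/4$. There is a design with $J$ groups of size $d$ and $n\le Cdm\log J$ such that, at rank $d^*=m$,*

$$c_*=c,\qquad c^*\le2,\qquad \Gamma_{\rm q}\ge\Gamma_{\rm s}/2,\qquad \Gamma\le4\Gamma_{\rm s}/G.$$

*If also $c\le1/d$, the norms $N_j=\sqrt{c/5}\,\|\cdot\|_1$ are admissible and satisfy $\Gamma(\mathbf N)\le13\Gamma$.*

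Here $J$ can greatly exceed $n$, and $m$ can be taken large enough for (3.2) to hold. With these last norms, (3.1) is the 1-norm group MCP with $\gamma=10/c$. HBM suggested that penalty for bi-level selection, and Jiang and Huang (2015) studied it for that purpose. In our example it beats every sparse convex quadratic penalty with a margin by a factor of order $G$, although no sparsity within groups is assumed.

## 5. Applications

### 5.1 Multi-Task Learning

Consider $d$ regressions with independent errors and standardized predictors, where group $j$ collects the coefficients of variable $j$. Then $\Sigma$ is block diagonal over tasks. Let $c_t$ be the smallest sparse eigenvalue in task $t$, so that $c_*=\min_tc_t$. The matrices $R_j=\operatorname{diag}(c_1,\dots,c_d)$ are admissible, and hence

$$\Gamma_{\rm q}^2\le\frac1{c_*d}\Big(\sum_{t=1}^d\frac1{c_t}+\frac L{c_*}\Big). \tag{5.1}$$

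If $c_t\ge1/2$ for all tasks but one, this gives $\Gamma_{\rm q}\le\sqrt2\,\Gamma_{\rm s}/G$. So the gain $G$ is attained, up to $\sqrt2$, in the convex case as well.

### 5.2 Additive Models

Let $J=d^*=2$, and expand each of two covariates in normalized Hermite polynomials of degrees $1,\dots,d$. Suppose $\Sigma$ equals its population value for a standard bivariate normal pair with correlation $1-c\in(0,1)$. By Mehler's formula, $X_1'X_2/n$ is diagonal with entries $(1-c)^t$. Then (5.1) applies with $c_t=1-(1-c)^t\ge tc/(1+tc)$, and

$$d\,\Gamma_{\rm q}^2\le\frac{cd+1+\log d+L}{c^2},\qquad\text{whereas}\qquad d\,\Gamma_{\rm s}^2=\frac{d+L}{c^2}.$$

For $d\le1/c$, the required squared norm of a component grows at most logarithmically with the number of basis functions. Under standardization it grows linearly.

## 6. Discussion

### 6.1 Scope of the Lower Bound

Theorem 3.1 concerns separable, sparse convex criteria and is not an information bound. For example, when $d^*=J$ and the sizes are equal, thresholding the full least squares fit and refitting needs only $\beta_*^o$ of order $\{(1+L/d)/c_*\}^{1/2}$.

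Without a margin, the term $c_*^{-1/2}$ cannot be dropped from the theorem. For orthogonal groups, hard thresholding has a convex criterion and needs only $\|\beta_j^o\|^2$ of order $\sqrt{dL}+L$; compare Butucea et al. (2023).

### 6.2 Open Questions

We have not optimized the constants. Our lower bound does not cover data-driven tuning or support recovery without unbiasedness. We also do not know how to approximate $\Gamma$ efficiently when $d^*<J$.

## Appendix

Write $Z=X/\sqrt n$ and $\epsilon=\varepsilon/\sqrt n\sim\mathcal N(0,I_n)$. Let $P_A$ be the projection onto the span of the groups in $A$, and let $\zeta=(I-P_S)\epsilon$.

We use two standard facts about a standard Gaussian vector $g$ (Ledoux, 2001). First, an $r$-Lipschitz function of $g$ exceeds its mean by $rt$ with probability at most $e^{-t^2/2}$. Second, if a closed set $A$ has $\mathrm P(g\in A)\ge1/2$, then $\mathrm P\{\operatorname{dist}(g,A)>t\}\le1-\Phi(t)$ for $t\ge0$. In that case

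$$\mathrm E\operatorname{dist}(g,A)\le1/2,\qquad \mathrm E\operatorname{dist}(g,A)^2\le1/2. \tag{A.1}$$

Let $\rho:\mathbb R^d\to\mathbb R$ be such that $\rho+\|\cdot\|^2/2$ is convex. Then $\rho$ is continuous, and $z\in\partial\rho(u)$ means that

$$\rho(x)\ge\rho(u)+z'(x-u)-\|x-u\|^2/2\quad\text{for all }x. \tag{A.2}$$

Define the concavity of $\rho$ in direction $v$ by

$$\kappa(v)=\sup_{u,\ t>0}\frac{2\rho(u)-\rho(u+tv)-\rho(u-tv)}{t^2}.$$

We have $\kappa(v)\le\|v\|^2$ and $\kappa(sv)=s^2\kappa(v)$. Moreover, $t\mapsto\rho(u+tv)+\kappa(v)t^2/2$ is convex for each $u$. Let $\kappa_j$ correspond to $\rho_j$.

**Lemma A.1.** *For a sparse convex penalty, $\sum_j\kappa_j(v_j)\le v'\Sigma v$ for all sparse $v$. With a margin, the right side may be halved.*

*Proof.* By continuity, the supremum may be restricted to rational $t$. For any integer $m\ge1$, a quotient with step $t$ is a weighted average of quotients with step $t/m$. The weights are $(m-|i|)/m^2$ at the points $u+itv/m$, $|i|<m$. Hence all the $\kappa_j(v_j)$ can be approached with a common step $t$, at suitable points $u_j$. Take $u_j=0$ when $v_j=0$.

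The second difference $Q(u+tv)+Q(u-tv)-2Q(u)$ is nonnegative. Divided by $t^2$, it equals $v'\Sigma v$ minus the sum of the quotients. For the last claim, apply this argument to the doubled penalty. ∎

The next lemma is the main step.

**Lemma A.2.** *Let $\rho+\|\cdot\|^2/2$ be convex on $\mathbb R^d$, with $\rho(0)=0$. Put $K=\partial\rho(0)$ and $F=\{u:0\in\partial\rho(u)\}$. Suppose that, for some $\mu>0$,*

$$\mathrm P(g\in K)\ge1-\alpha,\qquad \mathrm P(u+g\in F)\ge1-\alpha\quad\text{whenever }\|u\|\ge\mu. \tag{A.3}$$

*Let $h(v)=\max_{z\in K}|z'v|$ and $k=\inf_{\|v\|=1}\kappa(v)$. Then $k>0$ and, for all $v$,*

$$L\|v\|^2\le h(v)^2\le256(k\mu^2+d)\,\kappa(v).$$

*Proof.* The set $K$ is compact and $F$ is closed. We have $\mathrm P\{|g'v|>h(v)\}\le e^{-L}$, while $\mathrm P(|g_1|>x)>e^{-x^2}$ for $x\ge2$. This gives the first inequality, and in particular $h(v)\ge2\|v\|$.

*Step 1: $\rho$ is nearly constant outside the ball of radius $\mu$.* Consider the Moreau envelope and its Gaussian average,

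$$\phi(x)=\min_u\{\rho(u)+\|x-u\|^2\},\qquad \bar\phi(x)=\mathrm E\phi(x+g).$$

The function $f=\rho+\|\cdot\|^2$ is 1-strongly convex, so the gradient of its conjugate $f^*$ is firmly nonexpansive. Since $\phi(x)=\|x\|^2-f^*(2x)$, the gradient $\nabla\phi(x)=(I-2\nabla f^*)(2x)$ is 2-Lipschitz. By (A.2), $\phi=\rho$ and $\nabla\phi=0$ on $F$. Therefore

$$\|\nabla\phi(x)\|\le2\operatorname{dist}(x,F),\qquad |\phi(x)-\rho(z)|\le\|x-z\|^2\quad(z\in F).$$

By (A.1) and (A.3), $\|\nabla\bar\phi(u)\|\le1$ whenever $\|u\|\ge\mu$.

Fix such a $u$. Since $2\alpha+\mathrm P(\|g\|^2>2d)<1$, there is an $a$ with $u\pm a\in F$ and $\|a\|^2\le2d$. Then

$$|\bar\phi(u)-\rho(u\pm a)|\le\mathrm E\|g\mp a\|^2\le3d.$$

Also, $\rho(u)$ is within $\|a\|^2/2\le d$ of the average of $\rho(u+a)$ and $\rho(u-a)$. The upper bound follows from convexity of $\rho+\|\cdot\|^2/2$, and the lower bound from (A.2) at $u\pm a$. Thus $|\rho(u)-\bar\phi(u)|\le4d$. If $u$ and $\tilde u$ are joined by a path of length $s$ in $\{\|x\|\ge\mu\}$, it follows that

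$$|\rho(u)-\rho(\tilde u)|\le8d+s. \tag{A.4}$$

*Step 2: a bound on the height.* Fix a unit vector $\theta$ and let $k_\theta=\max\{\kappa(\theta),0\}$. By the definition of $\kappa$ and (A.4),

$$2\rho(\mu\theta)\le\rho(2\mu\theta)+k_\theta\mu^2\le\rho(\mu\theta)+8d+\mu+k_\theta\mu^2.$$

The same holds for $-\theta$, so $\rho(\pm\mu\theta)\le k_\theta\mu^2+8d+\mu$.

Any $u$ with $\|u\|\ge\mu$ is joined to one of $\pm\mu\theta$ by a radial segment and an arc, of total length at most $\|u\|-\mu+\pi\mu/2$. No arc is needed if $d=1$. Hence

$$\rho(u)\le k_\theta\mu^2+16d+2\mu+\|u\|\qquad(\|u\|\ge\mu).$$

If $\|u\|<\mu$, take the chord of the ball through $u$ in direction $\theta$. Its length is at most $2\mu$, so $\rho(u)$ exceeds the larger endpoint value by at most $k_\theta\mu^2/2$. Altogether, for every $u$,

$$\rho(u)\le M_\theta+\|u\|,\qquad M_\theta=\tfrac32k_\theta\mu^2+16d+3\mu. \tag{A.5}$$

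*Step 3: concavity in every direction.* Let $v\ne0$. Changing its sign if necessary, choose $z\in K$ with $z'v=h(v)$. By (A.2), the convex function $\rho(tv)+\kappa(v)t^2/2$ has right derivative at least $h(v)$ at zero. Combining this with (A.5) and $\|v\|\le h(v)/2$ gives

$$t\,h(v)/2-\kappa(v)t^2/2\le M_\theta\quad\text{for all }t\ge0.$$

Thus $\kappa(v)>0$ and $h(v)^2\le8M_\theta\kappa(v)$. Taking the infimum over $\theta$,

$$h(v)^2\le8M\kappa(v),\qquad M=\tfrac32k\mu^2+16d+3\mu.$$

Since $h\ge2\|\cdot\|$, this implies $2kM\ge1$. Hence $k>0$ and

$$3\mu\le3\mu\sqrt{2kM}\le M/2+9k\mu^2.$$

It follows that $M\le21k\mu^2+32d\le32(k\mu^2+d)$, which proves the lemma. ∎

**Proof of Theorem 3.1.** Put $\bar b=\max(b,c_*^{-1/2})$ and $\mu_j=\bar b\sqrt{d_j}$. If $S$ is empty, (2.1) at $\hat\beta^o$ requires $Z_j'\epsilon\in K_j$. If $S=\{j\}$, it requires $\beta_j^o+Z_j'\epsilon\in F_j$. Since $Z_j'\epsilon$ is standard Gaussian, Lemma A.2 applies to each $\rho_j$.

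Set $\nu_j=k_j\mu_j^2+d_j$ and define norms by

$$N_j(v)^2=\frac13\Big\{\frac{\nu_j\|v\|^2}{\mu_j^2}+\frac{h_j(v)^2}{256\nu_j}\Big\}.$$

By Lemma A.2 and $k_j\|v\|^2\le\kappa_j(v)$,

$$N_j(v)^2\le\tfrac13\{2\kappa_j(v)+\|v\|^2/\bar b^2\}.$$

Lemma A.1 and $\bar b^{-2}\le c_*$ show that this family is admissible.

Let $q_j=16\sqrt{3\nu_j}$. Since $r_j\le\mu_j\sqrt{3/\nu_j}$, we have $r_jq_j\le48\mu_j$. Since $N_j\ge h_j/q_j$, we have $r_j\sqrt L\le q_j$, and $N_j^*\le q_j$ on $K_j$. Therefore $N_j^*(g)\le q_j+r_j\operatorname{dist}(g,K_j)$. By (A.1) and $L\ge4$,

$$w_j\le q_j+r_j/\sqrt2\le1.354\,q_j.$$

Hence $\omega(N_j)\le48\mu_j(1.354^2+1)^{1/2}\le81\mu_j$, that is, $\Gamma\le81\bar b$.

If $\rho_j$ is a function of $\|\cdot\|_{R_j}$, its directional derivative at zero is a multiple of that norm, and so is $h_j$. Then $N_j$ is quadratic, and it is spherical when $R_j=I$. This gives the bounds for the two subclasses.

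Now assume a margin. It suffices to prove $b\ge c_*^{-1/2}/2$, for then $\bar b\le2b$. We first note that

$$\kappa_j(x)\ge z'x\qquad(x\in F_j,\ z\in K_j). \tag{A.6}$$

Indeed, by (A.2), the convex function $\rho_j(tx)+\kappa_j(x)t^2/2$ has subgradient $z'x$ at $t=0$ and subgradient $\kappa_j(x)$ at $t=1$.

Let $v$ be a sparse unit vector with $v'\Sigma v=c_*$. For each $v_j\ne0$, write $v_j=s_ju_j$ with $\|u_j\|=b\sqrt{d_j}$. Condition (A.3) holds at this radius too. Chernoff's bound gives $\mathrm P(\chi_d^2<d/4)\le(e^{3/4}/4)^{1/2}<1-4\alpha$ for every $d$. So there is an $a_j$ with

$$\pm a_j\in K_j,\qquad u_j\pm a_j\in F_j,\qquad \|a_j\|^2\ge d_j/4.$$

By (A.6), the average of $\kappa_j(u_j+a_j)$ and $\kappa_j(u_j-a_j)$ is at least $\|a_j\|^2$. Apply Lemma A.1 to the vector with blocks $s_j(u_j\pm a_j)$, and average over independent signs. The diagonal blocks of $\Sigma$ are identities, so

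$$\sum_js_j^2\|a_j\|^2\le\tfrac12\Big(c_*+\sum_js_j^2\|a_j\|^2\Big).$$

Thus $c_*\ge\sum_js_j^2d_j/4=1/(4b^2)$. ∎

For the upper bounds, note that admissibility implies $N_j\le\|\cdot\|$, so $r_j\ge1$ and $w_j^2\ge d_j$. By the Cauchy–Schwarz inequality, $r_j\tau_j\le\sqrt5\,\omega(N_j)$. If $\xi$ is centered Gaussian with covariance at most $I$, Jensen's inequality gives $\mathrm EN_j^*(\xi)\le w_j$. Since $N_j^*$ is $r_j$-Lipschitz,

$$\mathrm P\{N_j^*(\xi)>x\tau_j\}\le e^{-2x^2L}\qquad(x\ge1). \tag{A.7}$$

**Lemma A.3.** *Let $\mathbf N$ be admissible and $\beta^o$ sparse. With probability at least $1-\alpha$,*

$$N_j^*(Z_j'\zeta)\le\tau_j\quad(j\notin S),\qquad N_j(\hat\beta_j^o)\ge\|\beta_j^o\|/r_j-\tau_j\quad(j\in S).$$

*Proof.* By (A.7), each inequality of the first kind fails with probability at most $e^{-2L}$. For $j\in S$, choose $a$ with $N_j^*(a)=1$ and $a'\beta_j^o=N_j(\beta_j^o)\ge\|\beta_j^o\|/r_j$. The variance of $a'\hat\beta_j^o$ is the maximum of $(a'v_j)^2/v'\Sigma v$ over $v$ supported on $S$. This is at most one by (2.2). Since $N_j(\hat\beta_j^o)\ge a'\hat\beta_j^o$ and $\tau_j\ge2\sqrt L$, each inequality of the second kind also fails with probability at most $e^{-2L}$. Finally, $Je^{-2L}\le\alpha$. ∎

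**Proof of Theorem 3.2.** Write $\psi=\rho(\cdot\,;\lambda_j,2)$. This function is nondecreasing, and $\psi'$ is $1/2$-Lipschitz. The function $p(t)=N_j(u+tv)$ is convex and $N_j(v)$-Lipschitz. If $s$ is a subgradient of $p$ at $t_0$, then

$$\psi(p(t))\ge\psi(p(t_0))+\psi'(p(t_0))\,s\,(t-t_0)-N_j(v)^2(t-t_0)^2/4.$$

So $2\psi(p(t))+N_j(v)^2t^2/2$ has a supporting line at every point and is convex. By (2.2), the penalty is sparse convex with a margin, whatever the values $\lambda_j>0$.

The margin and $c_*>0$ make $Q$ strictly convex on each subspace spanned by $d^*$ groups. Directional derivatives of $Q$ add over groups. Hence a stationary point is the unique minimizer on every such subspace that contains it. This proves the uniqueness claims.

If $\beta_*^o\ge7\Gamma(\mathbf N)$, then $\|\beta_j^o\|\ge3r_j\tau_j$ on $S$. On the event of Lemma A.3, $N_j(\hat\beta_j^o)\ge2\lambda_j$ for $j\in S$, so the penalty has gradient zero there. For $j\notin S$, the vector $Z_j'\zeta$ lies in $\partial\rho_j(0)=\{z:N_j^*(z)\le\lambda_j\}$. Thus (2.1) holds. ∎

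**Proof of Theorem 3.3.** We follow the plan of Zhang and Zhang (2012): bound the prediction error of a global minimizer, and then its support. Put $D=\sum_{j\in S}\lambda_j^2+3600L$. Condition (3.2) says that $d^*\ge c^*D/(50L)$. Also $\lambda_j^2\ge900(d_j+4L)$, so $|S|\le D/(3600L)\le d^*$.

The signal condition gives $\|\beta_j^o\|\ge61r_j\tau_j$ on $S$. As in the last proof, $\hat\beta^o$ is stationary on the event of Lemma A.3.

A global minimizer $\hat\beta$ exists. To see this, fix the groups that pay the maximal penalty $\lambda_j^2$, fit them by least squares, and minimize over the compact set where $N_j\le2\lambda_j$ for the others. There are finitely many such choices. It remains to show that $S$ and the support of any global minimizer together contain at most $d^*$ groups.

Define

$$H(\Delta)=\tfrac12\|Z\Delta\|^2+\sum_{j\notin S}\rho_j(\Delta_j),\qquad T(\Delta)=\{j\notin S:N_j(\Delta_j)>\lambda_j\}.$$

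For $\hat\Delta=\hat\beta-\hat\beta^o$, the inequality $Q(\hat\beta)\le Q(\hat\beta^o)$ gives

$$H(\hat\Delta)\le\zeta'Z\hat\Delta+D. \tag{A.8}$$

Fix $\eta>0$. Since $\rho(t;\lambda,2)\ge\frac34\lambda\min(t,\lambda)$, any $\Delta$ with $H(\Delta)\le\eta$ and $T(\Delta)=T$ satisfies

$$\|Z\Delta\|^2\le2\eta,\qquad \sum_{j\in T}(d_j+4L)\le\frac\eta{675},\qquad \sum_{j\notin S\cup T}\tau_jN_j(\Delta_j)\le\frac{2\eta}{45}. \tag{A.9}$$

For each possible $T$, let $W_T$ be the supremum of $\zeta'Z\Delta$ over these $\Delta$. Splitting $I-P_S$ into $P_{S\cup T}-P_S$ and $I-P_{S\cup T}$ gives

$$W_T\le\sqrt{2\eta}\,\|(P_{S\cup T}-P_S)\epsilon\|+\frac{2\eta}{45}\max_j\frac{N_j^*(Z_j'(I-P_{S\cup T})\epsilon)}{\tau_j}.$$

The first projection has rank at most $\eta/675$. By (A.7) and $J\le e^L$, the maximum has mean at most 2. Hence

$$\mathrm EW_T\le(\sqrt{2/675}+4/45)\eta<0.15\eta.$$

As $W_T$ is $\sqrt{2\eta}$-Lipschitz in $\epsilon$, we get $\mathrm P(W_T>\eta/4)\le e^{-\eta/400}$. By (A.9), at most $(J+1)^{\eta/(2700L)}\le e^{\eta/1350}$ sets $T$ are possible. Therefore

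$$\mathrm P\Big\{\sup_{H(\Delta)\le\eta}\zeta'Z\Delta>\eta/4\Big\}\le e^{-\eta/900}.$$

Summed over $\eta=2^iD$, $i\ge1$, these probabilities are at most $\alpha$. Outside the exceptional events, $H(\hat\Delta)>2D$ would imply $\zeta'Z\hat\Delta\le H(\hat\Delta)/2$, contradicting (A.8). Thus $H(\hat\Delta)\le2D$, and so

$$\|Z\hat\Delta\|^2\le4D,\qquad |T(\hat\Delta)|\le D/(1350L).$$

Now suppose that the event of Lemma A.3 also holds, and let $j\notin S$ have $0<N_j(\hat\beta_j)\le\lambda_j$. Differentiating $Q$ along the ray through $\hat\beta_j$ gives $N_j^*(Z_j'(\zeta-Z\hat\Delta))\ge\lambda_j/2$. Since $N_j^*(Z_j'\zeta)\le\lambda_j/30$,

$$\|Z_j'Z\hat\Delta\|\ge\lambda_j/(3r_j)\ge20\sqrt L.$$

Any $m\le d^*$ such groups satisfy $400Lm\le c^*\|Z\hat\Delta\|^2\le4c^*D$. Since $d^*>c^*D/(100L)$, there are at most $c^*D/(100L)$ of them in all. The total count is therefore at most

$$\frac DL\Big(\frac1{3600}+\frac1{1350}+\frac{c^*}{100}\Big)\le\frac{c^*D}{50L}\le d^*.$$

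Strict convexity on this subspace gives $\hat\beta=\hat\beta^o$. ∎

**Proof of Theorem 4.1.** Since $N_j\ge\|\cdot\|/r_j$, (2.2) implies $\max_jr_j^2\ge1/c_*$. A spherical norm has $\omega=r^2\sqrt{d+L}$, and the choice $N_j=\sqrt{c_*}\|\cdot\|$ is admissible. This gives the formula for $\Gamma_{\rm s}$. For general admissible norms, $w_j^2\ge d$ gives

$$\Gamma^2\ge\frac{d+L/c_*}{c_*d}=\frac{\Gamma_{\rm s}^2}{G^2}.\qquad∎$$

**Proof of Theorem 4.2.** We use a separation argument of the kind found in factorization theorems for operators; see Pisier (2012). Let $\mathbf N$ be admissible. Let $\mathcal C$ be the set of positive definite block diagonal matrices $R$ with $\operatorname{tr}R_j^{-1}\le w_j^2$ for all $j$. We claim that $R\preceq\Sigma$ for some $R\in\mathcal C$.

The set $\mathcal C$ is closed and convex. So is $\{M:M\succeq R\text{ for some }R\in\mathcal C\}$, because $0\preceq R\preceq M$ keeps $R$ bounded along a convergent sequence of $M$. If the claim fails, separation gives a matrix $V\succeq0$ with

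$$\operatorname{tr}(V\Sigma)<\inf_{R\in\mathcal C}\operatorname{tr}(VR). \tag{A.10}$$

After adding a small multiple of $I$, we may assume $V\succ0$. Let $V_j$ be its diagonal blocks, and take $R_j=w_j^{-2}\operatorname{tr}(V_j^{1/2})V_j^{-1/2}$. Then $R\in\mathcal C$. By duality and the Cauchy–Schwarz inequality,

$$\operatorname{tr}V_j^{1/2}=\mathrm E\,g'V_j^{1/2}g\le w_j\{\mathrm EN_j(V_j^{1/2}g)^2\}^{1/2}.$$

Let $v\sim\mathcal N(0,V)$. Because $d^*=J$, (2.2) applies to $v$, and

$$\operatorname{tr}(VR)=\sum_j\frac{(\operatorname{tr}V_j^{1/2})^2}{w_j^2}\le\sum_j\mathrm EN_j(v_j)^2\le\operatorname{tr}(V\Sigma).$$

This contradicts (A.10) and proves the claim.

Take $R$ as in the claim. By (2.2), we also have $\operatorname{diag}(r_j^{-2}I)\preceq\Sigma$. So the matrices $\bar R_j=(R_j+r_j^{-2}I)/2$ are admissible. They satisfy $\lambda_{\min}(\bar R_j)\ge1/(2r_j^2)$ and $\operatorname{tr}\bar R_j^{-1}\le2w_j^2$. Hence $\omega(\|\cdot\|_{\bar R_j})\le2\omega(N_j)$. ∎

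**Proof of Theorem 4.3.** We construct a design with $d$ tasks. Each task has its own rows of $Z$ and one unit column from each group, so the groups are orthonormal. Choose disjoint sets $B_1,\dots,B_d\subset\{2,\dots,J\}$ of size $m-1$.

In task $t$, let $x_0$ and $x_i$, $i\in B_t$, be an orthonormal basis of $\mathbb R^m$. Give group $i\in B_t$ the column $x_i$, and give group 1 the column

$$\frac{1-c}{\sqrt{m-1}}\sum_{i\in B_t}x_i+\sqrt{1-(1-c)^2}\,x_0.$$

Place the other $J-m$ columns in an orthogonal space, so that any set of at most $m$ of them has Gram eigenvalues in $[1/2,3/2]$. Normalized random sign vectors achieve this with positive probability in dimension $O(m\log J)$ (Baraniuk et al., 2008). This gives the bound on $n$.

Let $|A|\le m$. In task $t$, the columns in $A\cap(\{1\}\cup B_t)$ are orthonormal if $1\notin A$. If $1\in A$, their extreme Gram eigenvalues are $1\pm(1-c)\sqrt{a_t}$, where $a_t=|A\cap B_t|/(m-1)$. Hence $c_*=c$ and $c^*\le2$.

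When $1\in A$ we have $\sum_ta_t\le1$, so at most one $a_t$ exceeds $1/2$. Since $1-2^{-1/2}>1/4$, for each sparse $v$ there is a task $t_0$ with

$$v'\Sigma v\ge\sum_j\Big(c\,v_{jt_0}^2+\frac14\sum_{t\ne t_0}v_{jt}^2\Big). \tag{A.11}$$

Define $N$ through its dual, $N^*(z)^2=\|z\|_\infty^2/c+4\|z\|^2$. For every $t_0$, this dominates the dual of the quadratic form in parentheses in (A.11). Thus the family $N_j=N$ is admissible. By Jensen's inequality and $\mathrm Ee^{g_1^2/4}=\sqrt2$,

$$\mathrm E\|g\|_\infty^2\le4\log(\sqrt2\,d)\le5L.$$

So $r(N)^2\le2/c$ and $w(N)^2\le5L/c+4d$. It follows that

$$\Gamma^2\le\frac{14(cd+L)}{c^2d}=\frac{14\,\Gamma_{\rm s}^2}{G^2}.$$

Next let $(R_j)$ define an admissible quadratic family. Apply (2.2) with $v_{1t}=1$, with $v_{it}=-(m-1)^{-1/2}$ for $i\in B_t$, and with all other entries zero. This gives $(R_1)_{tt}\le2c$, and hence $(R_1^{-1})_{tt}\ge1/(2c)$, for every $t$. Therefore $\omega(\|\cdot\|_{R_1})^2\ge(d+L)/(4c^2)$, and so $\Gamma_{\rm q}\ge\Gamma_{\rm s}/2$.

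Finally, if $c\le1/d$, then $N^*(z)^2\le5\|z\|_\infty^2/c$. Hence $\sqrt{c/5}\,\|\cdot\|_1\le N$, and this norm is admissible too. It has $r^2=5/c$ and $w^2\le25L/c$. By Theorem 4.1,

$$\Gamma(\mathbf N)^2\le\frac{150L}{c^2d}\le150\,\Gamma^2.\qquad∎$$

## References

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28** 253–263.

Breheny, P. and Huang, J. (2015). Group descent algorithms for nonconvex penalized linear and logistic regression models with grouped predictors. *Stat. Comput.* **25** 173–187.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* **51**. arXiv:2112.15042.

Dai, R. and Barber, R. F. (2016). The knockoff filter for FDR control in group-sparse and multitask regression. In *Proc. 33rd International Conference on Machine Learning*.

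Dong, H., Chen, K. and Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27** 481–499.

Jiang, D. and Huang, J. (2015). Concave 1-norm group selection. *Biostatistics* **16** 252–267.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc., Providence, RI.

Liu, X., Molstad, A. J. and Chi, E. C. (2023). A convex-nonconvex strategy for grouped variable selection. *Electron. J. Stat.* **17**. arXiv:2111.15075.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* **45** 2455–2482.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* **39** 2164–2204.

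Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49** 237–323.

Selesnick, I. W. and Bayram, I. (2014). Sparse signal estimation by maximally sparse convex optimization. *IEEE Trans. Signal Process.* **62** 1078–1092.

Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statist. Sinica* **22** 983–1001.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* **50** 252–276.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. Ser. B* **68** 49–67.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.

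Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.
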